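# The price of bias in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least worst-case integrated variance of an arbitrary density estimator whose $L_2$ bias is at most $b$ over the Sobolev class $\|\nabla^qf\|_p\le1$ on $\mathbb R^d$. The bound $b$ is small and the sample size $n$ is arbitrary. For $p=2$ the least variance is asymptotic to $\kappa_2n^{-1}b^{-d/q}$ as $b\to0$, uniformly in $n$, with an explicit constant that a kernel estimator attains. For $p>2$ kernel estimators are optimal up to a constant factor. For $p<2$ we assume that the class is uniformly bounded, which is automatic if $d=1$, and find the order of the least variance. It has three regimes. In this case the efficiency of the best kernel estimator among all estimators tends to one if and only if $nb^2\to0$, and to zero if and only if $nb^2\to\infty$.

*Keywords:* density estimation, bias–variance trade-off, higher order kernel, Pinsker constant, nonlinear estimator

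*2020 MSC:* 62G07, 62G20, 62C20

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$. A kernel $K\in L_2$ and a bandwidth $h>0$ define the estimator

$$f_h(x,K)=\frac1n\sum_{j=1}^nK_h(x-X_j),\qquad K_h(x)=h^{-d}K(x/h).\tag{1}$$

For $d=1$ and kernels of order $q$, Mynbaev, Nadarajah, Withers and Aipenova [2014] showed that the coefficient of $h^q$ in the bias can be brought as close to zero as one wishes while the variance stays of order $1/(nh)$. They called this a free-lunch effect. An $L_1$ version is in [Mynbaev & Martins-Filho, 2016]. These results treat one density at a time. They do not say how much variance must be paid for a bias that is guaranteed over a class of densities, or whether some method other than (1) pays less.

To state this problem, fix an integer $q\ge1$ and $1\le p\le\infty$. Write $[f]$ for the $L_p$ norm of the Euclidean length of the tensor $\nabla^qf$ of weak derivatives, and let $\mathcal F$ be the set of densities with $[f]\le1$. Other radii reduce to this one by a change of scale. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R^d)$. An estimator is any measurable $L_2$-valued function $T$ of the sample with $E_f\|T\|^2<\infty$ for all $f\in\mathcal F$. Put

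$$B(T)=\sup_{f\in\mathcal F}\|E_fT-f\|,\qquad V(T)=\sup_{f\in\mathcal F}E_f\|T-E_fT\|^2 .$$

The price of the bias level $b$ is

$$V_n(b)=\inf\{V(T):B(T)\le b\}.$$

The same infimum over the estimators (1), with all $K$ and $h$ allowed, is denoted by $V_n^{\rm ker}(b)$.

We compare these two quantities for small $b$ and every $n$. For $p=2$ there is no uniform free lunch: no estimator improves on one explicit kernel, even in the leading constant. For $p>2$ at most a constant factor can be gained. For $p<2$ and uniformly bounded $\mathcal F$, nonlinear estimators do gain, and the gain disappears exactly when the required bias is $o(n^{-1/2})$.

Section 2 states the theorems and relates them to earlier work. Section 3 applies them to kernels with a small $q$th moment and to averages of estimators. The proofs are collected in Section 4.

## 2. Main results

Rosenblatt [1956] showed that there is no unbiased density estimator. Doss & Sethuraman [1989] proved, under general conditions, that the variance must explode as the bias vanishes when no unbiased estimator exists. Low [1995] found the exact trade-off for a linear functional in Gaussian models.

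The closest work on integrated bias and variance is [Derumigny & Schmidt-Hieber, 2023]. For Gaussian white noise on an interval and $p=2$, they prove $B^{1/q}V\ge c/n$ without identifying the best $c$. They also give bias–variance bounds for sparse Gaussian means.

The sharp minimax theorems for $p=2$ [Pinsker, 1980, Efroimovich & Pinsker, 1982, Schipper, 1996, Dalelane, 2005] bound $B^2+V$ from below as $n\to\infty$. This gives a single tangent line to the trade-off curve. Our first theorem gives the curve itself, at every sample size.

We use the transform $\hat g(t)=\int e^{it\cdot x}g(x)dx$ and write $\omega_d$ for the volume of the unit ball.

**Theorem 1.** *Let $p=2$ and*

$$\kappa_2=\frac{\omega_d}{(2\pi)^d}\,\frac{2q^2}{(q+d)(2q+d)}.$$

*For all $n$ and $b$, the estimator (1) with Pinsker's kernel $\hat K(t)=(1-|t|^q)_+$ and $h=b^{1/q}$ has $B\le b$ and $V\le\kappa_2n^{-1}b^{-d/q}$. Moreover,*

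$$\lim_{b\to0}\ \sup_{n\ge1}\big|\,n\,b^{d/q}\,V_n(b)-\kappa_2\big|=0.$$

For general $p$, let $p'$ be the conjugate exponent and set

$$s=\frac qd,\qquad\gamma=\frac1p-\frac12,\qquad\alpha=\begin{cases}s-\gamma,&p\le2,\\ sp'/2,&p\ge2.\end{cases}$$

Our nonlinear estimators for $p<2$ require

$$q>d/p,\qquad\text{or}\qquad p=1\text{ and }q=d.\tag{2}$$

This always holds for $d=1$. It implies $\alpha\ge1/2$ and, by the Sobolev embedding on unit cubes, $\sup_{\mathcal F}\|f\|_\infty<\infty$. In the statements below, the constants implied by $\asymp$ depend only on $d,q,p$.

**Theorem 2.** *There is $b_0=b_0(d,q,p)>0$ such that the following holds for all $n\ge1$ and $0<b\le b_0$.*

*(i) If $2\le p\le\infty$, then $V_n(b)\asymp V_n^{\rm ker}(b)\asymp n^{-1}b^{-1/\alpha}$.*

*(ii) If $1\le p<2$ and (2) holds, then*

$$nV_n(b)\asymp\begin{cases}b^{-1/\alpha},& b\le n^{-1/2},\\ b^{-1/\alpha}(nb^2)^{-\gamma/\alpha},& n^{-1/2}\le b\le n^{-s/(2s+1)},\\ b^{-1/s},& b\ge n^{-s/(2s+1)}.\end{cases}$$

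Donoho, Johnstone, Kerkyacharian & Picard [1996] showed that thresholding beats linear estimators in risk when $p<2$. Their rate corresponds to the point $b=n^{-s/(2s+1)}$. Part (ii) shows how this advantage is lost as the bias is forced down.

The next theorem locates the point where the advantage is lost completely, including the constant. Let $\mathcal G$ be the set of nonnegative integrable $g$ with $[g]\le1$. For $p<2$ and $\alpha>0$ define

$$\kappa_p=\min\{\|K\|^2:\ \|K*g-g\|\le1\text{ for all }g\in\mathcal G\}.\tag{3}$$

Lemma 2 below shows that the minimum is attained and positive.

**Theorem 3.** *Let $1\le p<2$ and $\alpha>0$.*

*(i) The number $nb^{1/\alpha}V_n^{\rm ker}(b)$ does not depend on $n$ and tends to $\kappa_p$ as $b\to0$.*

*(ii) Along any sequence of pairs $(n,b)$ with $nb^2\to0$, we have $nb^{1/\alpha}V_n(b)\to\kappa_p$.*

*(iii) If (2) holds, then for every $\delta>0$*

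$$\limsup_{b\to0}\ \sup_{n\ge\delta/b^2}\ nb^{1/\alpha}V_n(b)<\kappa_p.$$

**Corollary 1.** *Let $1\le p<2$ and assume (2). Along any sequence of pairs $(n,b)$ with $b\to0$,*

$$\frac{V_n(b)}{V_n^{\rm ker}(b)}\to1\iff nb^2\to0,\qquad\qquad\frac{V_n(b)}{V_n^{\rm ker}(b)}\to0\iff nb^2\to\infty.$$

**Remark 1.** The improvement in Theorem 3(iii) comes from adding an unbiased estimate of the cube of a filtered version of the bias. For $p<2$, a large bias in a fixed frequency band must have a spatial peak, and the cube responds to that peak. The added noise is almost orthogonal to the noise of (1). So the bias falls at first order while the variance rises only at second order.

**Remark 2.** We do not determine the leading constant for $p>2$, or for $p<2$ when $nb^2\not\to0$. For $p<2$ without (2), we do not determine the order of $V_n(b)$ outside the range of Theorem 3(ii).

## 3. Examples and applications

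### 3.1. Kernels with a small $q$th moment

Let $d=1$, $p=2$, and fix $A>0$. By Theorem 1, any estimators with $V(T)\le A/(nh)$ satisfy

$$B(T)\ge(1+o(1))\left(\frac{2q^2}{\pi(q+1)(2q+1)A}\right)^qh^q,\qquad h\to0,$$

uniformly in $n$, and the constant cannot be increased.

The kernels of Mynbaev et al. [2014] have bounded $\int K^2$ as their $q$th moment tends to zero. Their worst-case bias therefore stays above a fixed multiple of $h^q$, however that moment tends to zero with $n$ or $h$. The same bound applies to any data-based choice that respects the variance constraint. This does not contradict their expansion, which concerns a fixed density.

### 3.2. Twice differentiable densities

Let $d=1$ and $q=2$. For $p=2$ we get $V_n(b)\sim\frac8{15\pi}n^{-1}b^{-1/2}$, and for $p=\infty$ we get $V_n(b)\asymp n^{-1}b^{-1}$.

The case $p=1$ is the condition $\int|f''|\le1$ familiar from [Devroye, 1987]. Kernel estimators then pay $n^{-1}b^{-2/3}$ in order. The best estimator pays $n^{-4/3}b^{-4/3}$ for $n^{-1/2}\le b\le n^{-2/5}$. At the upper end of this range the two variances are of orders $n^{-11/15}$ and $n^{-4/5}$. At the lower end both are of order $n^{-2/3}$.

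### 3.3. Averaging over subsamples

Split $N=kn$ observations into $k$ groups of size $n$, apply one rule $T$ to each group, and average the results. Averaging divides the variance by $k$ and leaves the bias unchanged. For kernel ridge regression, undersmoothing lets this scheme keep the minimax rate for many groups [Zhang, Duchi & Wainwright, 2015]. For density estimation with $p<2$, no rule $T$ can do so.

**Corollary 2.** *Let $1\le p<2$ and assume (2). Allow $T$ to depend on $k$ and $n$. For all large $N$, the minimax mean integrated squared error of such averages over $\mathcal F$ is*

$$\asymp\min\left\{k^{2\gamma/(2s+1)}N^{-2s/(2s+1)},\ N^{-2\alpha/(2\alpha+1)}\right\}.$$

*In particular, the full-sample rate $N^{-2s/(2s+1)}$ is kept if and only if $k$ stays bounded.*

## 4. Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n$, $b$, $f$ or $T$. In all lower bounds, $T$ is an estimator with $B(T)\le b$ and $V=V(T)<\infty$, and $m(f)=E_fT$. The symbol $\mathbb E$ denotes expectation over a randomly chosen density.

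**Lemma 1.** *For every $\varepsilon\in(0,1)$ there are a cube $\Omega=[0,\ell]^d$ and a density $f_0\in C_c^\infty$ with $[f_0]\le\varepsilon$ such that $f_0$ equals a constant $c_0$ on a neighbourhood of $\Omega$ and $c_0\ell^d\ge1-\varepsilon$.*

*Proof.* Take a smooth compactly supported density that is constant near the unit cube and gives it mass at least $1-\varepsilon$. Dilation by $\ell$ multiplies its seminorm by $\ell^{-q-d+d/p}$, which tends to zero as $\ell\to\infty$. □

**Lemma 2.** *(i) Let $p<2$ and $\alpha>0$. For $g\in\mathcal G$ and measurable $\phi$,*

$$\|\phi\hat g\|\le C\big\||t|^{-q}\phi\big\|_{1/\gamma}.\tag{4}$$

*The minimum in (3) is positive and is attained by a kernel with $0\le\hat K\le1$. Further, $nV_n^{\rm ker}(b)\le\kappa_pb^{-1/\alpha}$.*

*(ii) For $p\ge2$ we have $nV_n^{\rm ker}(b)\le Cb^{-1/\alpha}$.*

*Proof.* The integrated variance of (1) is

$$n^{-1}\big(h^{-d}\|K\|^2-\|K_h*f\|^2\big)\le n^{-1}h^{-d}\|K\|^2.\tag{5}$$

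(i) The Hausdorff–Young inequality gives $\||t|^q\hat g\|_{p'}\le C$. Since $1/p'+\gamma=1/2$, Hölder's inequality gives (4).

The condition $\alpha>0$ means that $|t|^{-q/\gamma}$ is integrable at infinity. Hence $\mathcal G\subset L_2$, and a kernel whose transform is the indicator of a large ball is feasible in (3). The feasible set is closed and convex, so it has a unique element $K$ of least norm. Projecting $\hat K(t)$ onto $[0,1]$ increases neither $|\hat K|$ nor $|1-\hat K|$, so $0\le\hat K\le1$.

If $f(x)=h^{d\alpha-d/2}g(x/h)$, then

$$[f]=[g],\qquad\|f\|=h^{d\alpha}\|g\|,\qquad\|K_h*f-f\|=h^{d\alpha}\|K*g-g\|.\tag{6}$$

Thus $\mathcal G$ is unbounded in $L_2$, which forces $K\ne0$. Taking $h^{d\alpha}=b$ in (5) and (6) gives the last assertion.

(ii) Take $K\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,q-1$. Then $\|K_h*f-f\|_1\le C$, and Taylor's formula gives $\|K_h*f-f\|_p\le Ch^q$. By interpolation, $\|K_h*f-f\|\le Ch^{qp'/2}=Ch^{d\alpha}$. Now use (5). □

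**Lemma 3.** *Let $f_\theta=f+\sum_{i=1}^N\theta_iu_i$, where $f\in\mathcal F$, $\int u_i=0$, and each $|u_i|$ is bounded by a multiple of $f$. Let $e_1,\dots,e_N$ be orthonormal. Then $m_i(\theta)=\langle m(f_\theta),e_i\rangle$ is a polynomial in $\theta$. Whenever $f_\theta\in\mathcal F$ and $f_\theta\ge f/2$,*

$$\sum_i(\partial_im_i(\theta))^2\le nV\max_i\int u_i^2/f_\theta .$$

*Proof.* The first claim follows by expanding $\prod_jf_\theta(x_j)$. Differentiation shows that $\partial_im_i$ is the covariance under $f_\theta$ of $\langle T,e_i\rangle$ and $\sum_ju_i(X_j)/f_\theta(X_j)$. Apply the Cauchy–Schwarz inequality, sum over $i$, and use Bessel's inequality. □

**Proof of Theorem 1.** Pinsker's kernel satisfies $|1-\hat K(t)|\le|t|^q$ and $\|K\|^2=\kappa_2$. The upper bound follows from Parseval's identity and (5).

The lower bound uses Pinsker's Gaussian prior and is related to the van Trees argument of [Gill & Levit, 1995]. Here the bias and the variance are handled by separate inequalities, so that $n$ enters only through Lemma 3.

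**Step 1.** Fix a small $\varepsilon>0$ and take $f_0,\Omega$ from Lemma 1. Choose $\chi\in C_c^\infty$ supported in $\Omega$, with $0\le\chi\le1$ and $\int\chi\ge(1-\varepsilon/2)\ell^d$. Define $h$ by $b=(1-4\varepsilon)h^q$.

Let $e_1,\dots,e_N$ be the functions $\sqrt2\ell^{-d/2}\cos(t\cdot x)$ and $\sqrt2\ell^{-d/2}\sin(t\cdot x)$ on $\Omega$, extended by zero. Here $t\in(2\pi/\ell)\mathbb Z^d$, $\varepsilon\le h|t|<1$, and one point is taken from each pair $\pm t$. With $t_i$ the frequency of $e_i$, put

$$e_\theta=\sum\theta_ie_i,\qquad|\theta|_*^2=\sum|t_i|^{2q}\theta_i^2,\qquad f_\theta=f_0+\chi e_\theta-f_0\int\chi e_\theta .$$

For $j\le q$ we have $\|\nabla^je_\theta\|_{L_2(\Omega)}\le(h/\varepsilon)^{q-j}|\theta|_*$. Leibniz's rule then gives $[\chi e_\theta]\le(1+O(h))|\theta|_*$. So for small $h$ we have $f_\theta\in\mathcal F$ and $f_\theta\ge(1-\varepsilon)f_0$ on the set

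$$\Theta=\{\theta:\ |\theta|_*\le1-2\varepsilon,\ \|e_\theta\|_\infty\le\varepsilon c_0/2\}.$$

The directions $u_i=\chi e_i-f_0\int\chi e_i$ satisfy $\int u_i^2/f_0\le1/c_0$. Lemma 3 yields

$$\sum(\partial_im_i)^2\le\frac{nV}{(1-\varepsilon)c_0}\quad\text{on }\Theta.\tag{7}$$

The bias coordinates $\beta_i=m_i-\langle f_\theta,e_i\rangle$ satisfy $\sum\beta_i^2\le b^2$ on $\Theta$. Since $\langle f_0,e_i\rangle=0$,

$$\partial_im_i=\partial_i\beta_i+\int\chi e_i^2\ge\partial_i\beta_i+1-\varepsilon.\tag{8}$$

**Step 2.** Set $x_i=|ht_i|^q$, $\lambda_i=1-x_i$ and $D=\sum\lambda_ix_i$. Both $D$ and $N$ are of order $h^{-d}$. Let the $\theta_i$ be independent centred normal variables with variances

$$\sigma_i^2=\frac{b^2\lambda_i}{Dx_i}.$$

Then $|\theta|_*^2$ has mean $(1-4\varepsilon)^2$ and variance $O(1/N)$. Each $e_\theta(x)$ is centred normal with variance $O(b^2)$. Nikolskii's inequality for trigonometric polynomials, with a fixed $r>\max(2,d/q)$, gives

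$$\mathbb E\|e_\theta\|_\infty\le Ch^{-d/r}\,\mathbb E\|e_\theta\|_r=O(h^{q-d/r})\to0.$$

Let $\zeta(\theta)\in[0,1]$ be a product of piecewise linear functions of $|\theta|_*$ and $\|e_\theta\|_\infty$. Choose it to vanish outside $\Theta$ and to equal one when $|\theta|_*\le1-3\varepsilon$ and $\|e_\theta\|_\infty\le\varepsilon c_0/4$. Then $\mathbb E\zeta\to1$, and almost everywhere

$$b|\nabla\zeta|\le Cb(h^{-q}+\sqrt N)=o(N).$$

**Step 3.** Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\mathbb E\,\zeta\sum\lambda_i\partial_i\beta_i=\mathbb E\,\zeta\sum\beta_i\frac{\lambda_i\theta_i}{\sigma_i^2}-\mathbb E\sum\lambda_i\beta_i\partial_i\zeta\ \ge\ -b\Big(\sum\frac{\lambda_i^2}{\sigma_i^2}\Big)^{1/2}-o(N)=-D-o(N).$$

Since $\sum\lambda_i-D=\sum\lambda_i^2$, it follows from (7) and (8) that

$$\sum\lambda_i^2-\varepsilon\sum\lambda_i-o(N)\le\mathbb E\,\zeta\sum\lambda_i\partial_im_i\le\Big(\frac{nV\sum\lambda_i^2}{(1-\varepsilon)c_0}\Big)^{1/2}.$$

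The remainder depends on neither $n$ nor $T$. The Riemann sums $(h/\ell)^d\sum\lambda_i^j$ converge to

$$J_j=(2\pi)^{-d}\int_{\varepsilon\le|t|\le1}(1-|t|^q)^jdt .$$

Using $c_0\ell^d\ge1-\varepsilon$, we obtain

$$\liminf_{b\to0}\ \inf_n\ nb^{d/q}V_n(b)\ge(1-\varepsilon)^2(1-4\varepsilon)^{d/q}\,\frac{(J_2-\varepsilon J_1)^2}{J_2}.$$

The right side tends to $\kappa_2$ as $\varepsilon\to0$. □

**Proof of Theorem 2.** Part (ii) is equivalent to $nV_n(b)\asymp\Phi$, where

$$\Phi=\max\{b^{-1/s},\ b^{-1/\alpha}(1+nb^2)^{-\gamma/\alpha}\}.$$

**Step 1.** We begin with dense perturbations. Take $f_0$ from Lemma 1 with $\varepsilon=1/2$. For $v\ge1$ let $f^v(x)=v^{-1}f_0(v^{-1/d}x)$, so that $[f^v]\le1/2$. The cube $v^{1/d}\Omega$ contains $N$ disjoint congruent cubes with volume of order $v/N$. On each of them place a rescaled copy $e_i$ of a fixed smooth compactly supported function with integral zero, normalized by $\|e_i\|=1$. Then $f_\theta=f^v+\sum\theta_ie_i$ satisfies

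$$\|f_\theta-f^v\|_\infty\le C(N/v)^{1/2}|\theta|_\infty,\qquad[f_\theta-f^v]\le C(N/v)^{s-\gamma}|\theta|_p.\tag{9}$$

Let $\tau=2\pi b/\sqrt N$. By (9), every $\theta\in[-\tau,\tau]^N$ gives $f_\theta\in\mathcal F$ and $f_\theta\ge f^v/2$, provided that

$$b\sqrt v\le c,\qquad bv^\gamma(N/v)^s\le c\tag{10}$$

for a small constant $c$.

Give the $\theta_i$ independent densities $\tau^{-1}\cos^2(\pi\theta_i/2\tau)$ on $[-\tau,\tau]$. Each has Fisher information $\pi^2/\tau^2$. Since $\sum(m_i-\theta_i)^2\le b^2$, integration by parts gives

$$\mathbb E\sum\partial_im_i\ge N-b\pi\sqrt N/\tau=N/2.$$

So $\sum(\partial_im_i)^2\ge N/4$ at some $\theta$, and Lemma 3 gives $nV\ge c_0N/(8v)$.

Take the largest $N$ allowed by (10). For small $b$, the choice $v=1$ yields $nV\ge cb^{-1/s}$. For $p\ge2$ we spread the density out, as in [Juditsky & Lambert-Lacroix, 2004], by taking $v=cb^{-2}$. Then $bv^\gamma$ is of order $b^{2/p'}$, and $nV\ge cb^{-1/\alpha}$. With Lemma 2(ii), this proves (i).

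**Step 2.** From now on $p<2$ and (2) holds. We turn to sparse perturbations. Put

$$v=1,\quad k=\lceil nb^2\rceil,\quad\tau=4b/\sqrt k,\quad x=(bk^\gamma)^{-1/\alpha},\quad N=\lfloor c_1x\rfloor,$$

where $c_1$ is a small constant. To complete the lower bound we must show that $nV\ge cx$.

If $N<2k$, then $k\ge cx$, so $x^\alpha\le Cb^{-1}x^{-\gamma}$. This means $x\le Cb^{-1/s}$, and Step 1 suffices.

Suppose $N\ge2k$. For $S\subset\{1,\dots,N\}$ with $|S|\le k$, let $f_S=f_0+\tau\sum_{i\in S}e_i$. Because $\alpha\ge1/2$,

$$\sqrt N\tau\le N^\alpha\tau k^{1/p}\le4c_1^\alpha .$$

By (9), $f_S\in\mathcal F$ if $c_1$ is small. For $i\notin S$, the $\chi^2$ divergence of the sample law under $f_{S\cup\{i\}}$ from that under $f_S$ equals $(1+\tau^2/c_0)^n-1$. This is at most $Cn\tau^2$, since $n\tau^2\le16$. Write $\beta_i(S)=\langle m(f_S)-f_S,e_i\rangle$. The Cauchy–Schwarz argument of [Chapman & Robbins, 1951] gives

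$$\tau\le|\beta_i(S\cup\{i\})|+|\beta_i(S)|+\big(Cn\tau^2\operatorname{var}_{f_S}\langle T,e_i\rangle\big)^{1/2}.$$

Average this over a uniformly chosen $S$ of size $k-1$ and a uniformly chosen $i\notin S$. Given $S\cup\{i\}$, the index $i$ is uniform on $k$ values. Given $S$, it is uniform on $N-k+1\ge N/2\ge k$ values. Therefore

$$\tau\le2b/\sqrt k+\tau(2CnV/N)^{1/2}.$$

The first term on the right is $\tau/2$, so $nV\ge cN\ge cx$.

**Step 3.** We now construct an estimator. Let $C_1\ge2$ be a large constant. For $nb^2\le C_1$ the upper bound follows from Lemma 2(i), so assume $nb^2>C_1$ and $b\le1$. We use wavelet thresholding as in [Donoho et al., 1996], with a split sample so that zero coefficients are estimated without bias.

Take a tensor product orthonormal basis of bounded, compactly supported wavelets with $q$ vanishing moments [Daubechies, 1992]. Put $N_j=2^{jd}$. Each wavelet is a $q$th partial derivative of a bounded compactly supported function. Integration by parts, Hölder's inequality and the bounded overlap of supports show that the coefficients $\theta$ of $f\in\mathcal F$ satisfy

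$$\sum_{\text{level }j}|\theta|^p\le CN_j^{-\alpha p}.\tag{11}$$

Let $N=N_J$ be the least of the $N_j$ with $N\ge C_1\Phi$, and set

$$\tau=\max\{n^{-1/2},N^{-s-1/2}\},\qquad\tau_j=\tau(N_j/N)^{1/3}.$$

Estimate the scaling coefficients at level $J$ by their sample means. They are unbiased, and their total variance is at most $CN/n$.

At levels $j\ge J$ with $N_j>n$, estimate all wavelet coefficients by zero. By (11), this adds at most $Cn^{-2\alpha}\le C/n$ to the squared bias.

At levels $j\ge J$ with $N_j\le n$, use

$$\tilde\theta=\theta''\,w(\theta'/\tau_j),\qquad w(y)=\min\{1,(|y|-1)_+\}.$$

Here $\theta'$ and $\theta''$ are the empirical coefficients from two disjoint subsamples of size $\lfloor n/2\rfloor$.

**Step 4.** Fix such a coefficient, abbreviate $w=w(\theta'/\tau_j)$, and let $\xi=\theta'-\theta$ and $\sigma^2=E\xi^2$. Since $f$ is bounded, $\sigma^2\le C/n\le C\tau_j^2$. The sum of the $\sigma^2$ over level $j$ is at most $CN_j/n$. Rosenthal's inequality and $N_j\le n$ give

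$$E\xi^6\le C(\sigma^6+\sigma^2N_j^2/n^4)\le C\sigma^2/n^2.$$

By independence,

$$E\tilde\theta-\theta=-\theta E(1-w),\qquad\operatorname{var}\tilde\theta=\sigma^2Ew^2+\theta^2\operatorname{var}w.$$

We always have $\operatorname{var}w\le\sigma^2/\tau_j^2$. If $|\theta|>4\tau_j$, Chebyshev's inequality also gives $P(w<1)\le4\sigma^2/\theta^2$. Considering $|\theta|\le4\tau_j$ and $|\theta|>4\tau_j$ separately, we obtain

$$|E\tilde\theta-\theta|^2\le C\min(\theta^2,\tau_j^2)\le C|\theta|^p\tau_j^{2-p},\qquad\operatorname{var}\tilde\theta\le17\sigma^2.\tag{12}$$

If $|\theta|\le\tau_j/2$, the sixth moment gives the better bound

$$\operatorname{var}\tilde\theta\le(\sigma^2+\theta^2)P(|\xi|>\tau_j/2)\le C\sigma^2(n\tau_j^2)^{-2}\le C\sigma^2(N_j/N)^{-4/3}.$$

By (11), at most $CN_j^{-\alpha p}\tau_j^{-p}$ coefficients of level $j$ exceed $\tau_j/2$ in absolute value. Summing over levels,

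$$nV(T)\le C(N+N^{-\alpha p}\tau^{-p})\le CN\le C\Phi.$$

Since $\alpha p\ge1/2>(2-p)/3$, the bias bounds from (11) and (12) form a convergent geometric series. Hence

$$B(T)^2\le C\big(N^{-\alpha p}\tau^{2-p}+n^{-1}\big)\le C\big(N^{-2s}+N^{-\alpha p}n^{-\gamma p}+n^{-1}\big),$$

with $C$ independent of $C_1$. The inequalities $N\ge C_1\Phi$ and $nb^2>C_1$, together with $p+2\gamma p=2$, make this at most $b^2$ when $C_1$ is large. □

**Proof of Theorem 3.** Lemma 2 gives the upper bounds in (i) and (ii). By (5), $nV_n^{\rm ker}(b)=V_1^{\rm ker}(b)\ge V_1(b)$, so (i) follows from (ii) with $n=1$. Steps 1–3 prove the lower bound in (ii). Steps 4–6 prove (iii).

**Step 1.** We first dualize (3). Mollifying, cutting off at a large radius and multiplying by a constant close to one shows that $\mathcal G\cap C_c^\infty$ is dense in $\mathcal G$ in the norm of $L_1\cap L_2$. So only these $g$ are needed in (3).

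Fix $0<\varepsilon<\min(1,\kappa_p)$. The sets

$$\{K:\ \|K\|^2\le\kappa_p-\varepsilon,\ \|K*g-g\|\le1\},\qquad g\in\mathcal G\cap C_c^\infty,$$

are weakly compact and have empty intersection. Hence finitely many functions $g_i$ already force $\|K\|^2\ge\kappa_p-\varepsilon$. An approximate identity satisfies their constraints strictly. By convex Lagrange duality there are $\mu_i\ge0$ with

$$\inf_K\Big\{\|K\|^2+\sum\mu_i\big(\|K*g_i-g_i\|^2-1\big)\Big\}\ge\kappa_p-\varepsilon.$$

Put

$$M=\sum\mu_i,\qquad S=\sum\mu_i|\hat g_i|^2,\qquad I_j=(2\pi)^{-d}\int\Big(\frac S{1+S}\Big)^j.$$

As in [Watson & Leadbetter, 1963], the infimum is attained at $\hat K=S/(1+S)$. Thus

$$I_1-M\ge\kappa_p-\varepsilon.\tag{13}$$

In particular $M>0$ and $I_2>0$. Define real Schwartz functions $a_i$ by $\hat a_i=\hat g_i/(1+S)$.

**Step 2.** Take $f_0,\Omega$ from Lemma 1 and define $h$ by $b=(1-\varepsilon)h^{d\alpha}$. Note that $h\to0$. Draw an index $i$ with probability $\mu_i/M$ and, independently, a uniform point $Y\in\Omega$. Set

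$$G=bh^{-d/2}g_i\Big(\frac{\cdot-Y}h\Big),\qquad w=h^{-d/2}a_i\Big(\frac{\cdot-Y}h\Big),\qquad f=\Big(1-\int G\Big)f_0+G.$$

Here $G\ge0$ and $\int G=O(bh^{d/2})$. For small $h$ we have $f\in\mathcal F$ by (6), and $f_0=c_0$ on the support of $G$.

Let $\Lambda$ be the likelihood ratio of the sample under $f$ against $f_0$. Then

$$\Delta:=\mathbb E\langle m(f)-m(f_0),w\rangle=E_{f_0}\big\langle T-m(f_0),\ \mathbb E[(\Lambda-1)w]\big\rangle .$$

We use a vector-valued form of the second moment calculation for mixtures (see [Ingster & Suslina, 2003]). Let primes mark an independent copy. The Cauchy–Schwarz inequality gives

$$\Delta^2\le V\,\mathbb E\big[\langle w,w'\rangle\big((1+\rho)^n-1\big)\big],\qquad\rho=\frac{\langle G,G'\rangle}{c_0}-\int G\int G'.\tag{14}$$

**Step 3.** The density of $(Y'-Y)/h$ is at most $(h/\ell)^d$ and is asymptotic to this value at every fixed point. Hence $\mathbb E|\langle w,w'\rangle|=O(h^d)$. Parseval's identity gives

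$$\int\langle a_i,a_j(\cdot-y)\rangle\langle g_i,g_j(\cdot-y)\rangle\,dy=(2\pi)^{-d}\int\frac{|\hat g_i|^2|\hat g_j|^2}{(1+S)^2}.$$

Since $|\rho|\le Cb^2$ and $nb^2\to0$, we have, uniformly in the random choices,

$$(1+\rho)^n-1=n\langle G,G'\rangle/c_0+o(nb^2).$$

By dominated convergence, the expectation in (14) equals

$$\frac{nb^2h^d}{c_0\ell^dM^2}\,(I_2+o(1)).\tag{15}$$

On the other hand, the bias bounds at $f$ and $f_0$ imply

$$\Delta\ge\mathbb E\langle f-f_0,w\rangle-b\,\mathbb E\|w\|-b\,\|\mathbb Ew\|.$$

The first term is $bI_1/M+o(b)$. The last is $o(b)$, because $\|\mathbb Ew\|^2=\mathbb E\langle w,w'\rangle\to0$. For the middle term use $2\|w\|\le1+\|w\|^2$ and $\mathbb E\|w\|^2=(I_1-I_2)/M$. We obtain

$$\frac\Delta b\ge\frac{(I_1-M)+I_2}{2M}-o(1)\ge\frac{\sqrt{(I_1-M)I_2}}M-o(1).$$

Together with (13)–(15), this gives $nh^dV\ge(1-\varepsilon)(\kappa_p-\varepsilon)-o(1)$, uniformly in $T$. Letting $\varepsilon\to0$ proves (ii).

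**Step 4.** Assume (2), and let $K$ be the minimizer in (3). For $g\in\mathcal G$ write $R=g-K*g$, so that $\|R\|\le1$. By (4) we can fix $\eta\in(0,1)$ such that

$$\eta^d<\kappa_p/(8\alpha)\tag{16}$$

and such that, for every $g\in\mathcal G$, the frequencies $|t|>1/\eta$ contribute at most $1/4$ to $\|R\|^2$.

Let $\hat Q$ be the indicator of $\{|t|\le\eta\}$. Let $\hat P\in C_c^\infty(\mathbb R^d\setminus\{0\})$ be even, take values in $[0,1]$, and equal one for $\eta\le|t|\le1/\eta$. Put

$$H=P-P*K,\qquad r=P*R=H*g.$$

Then $\|r\|\le1$. Since $\hat r$ is supported in a fixed ball, Young's inequality gives $\|r\|_\infty\le C$ and $\|r\|_\infty\le C\|r\|_4$. We claim that there is a constant $A$ such that, for all $g\in\mathcal G$,

$$\|r\|^2\ge1/4\ \Longrightarrow\ A\|r\|_4^4\ge1/4.\tag{17}$$

Because $p<2$, the exponent $1/\gamma$ in (4) is finite. We can therefore choose a real $H_1$, with transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$, such that $\|(H-H_1)*g\|\le1/4$ on $\mathcal G$. The function $H_1*g$ is a finite sum of convolutions of fixed Schwartz functions with $q$th derivatives of $g$, so $\|H_1*g\|_p\le C$. It follows that

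$$\|r\|^2\le C\|r\|_{p'}+\|r\|/4.$$

If $\|r\|\ge1/2$, this gives $\|r\|_{p'}\ge c$. Since $p'>2$ and $\|r\|\le1$, we get $\|r\|_\infty\ge c$, and then $\|r\|_4\ge c$. This proves (17).

**Step 5.** Define $W=Q*R+A\,P*(r^3)$. Then $\|W\|\le C$ and

$$\langle R,W\rangle=\|Q*R\|^2+A\|r\|_4^4\ge0.$$

If $\|R\|^2\ge3/4$, then $\|Q*R\|^2\ge1/4$ or $\|r\|^2\ge1/4$. In either case $\langle R,W\rangle\ge1/4$, by (17). Expanding the square, we conclude that for all small $\varepsilon>0$,

$$\|R-\varepsilon W\|^2\le1-\varepsilon/4\quad\text{for every }g\in\mathcal G.\tag{18}$$

Set $a=b(1-\varepsilon/4)^{-1/2}$, define $h$ by $h^{d\alpha}=a$, and let $\hat K_\varepsilon=\hat K+\varepsilon\hat Q(1-\hat K)$. For small $b$, the condition $n\ge\delta/b^2$ implies $n\ge3$. Our estimator is

$$T=f_h(\cdot,K_\varepsilon)+\varepsilon Ah^da^{-2}\,P_h*U,$$

where

$$U(x)=\binom n3^{-1}\sum_{i<j<k}H_h(x-X_i)H_h(x-X_j)H_h(x-X_k).$$

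Write $f\in\mathcal F$ as $ah^{-d/2}g(\cdot/h)$ with $g\in\mathcal G$, and put $z=H_h*f=ah^{-d/2}r(\cdot/h)$. Then $E_fU=z^3$, so

$$f-E_fT=ah^{-d/2}(R-\varepsilon W)(\cdot/h).$$

By (18), $B(T)\le b$.

**Step 6.** Let $U_j(x)$ be the average of all products of $j$ distinct variables among the $H_h(x-X_i)-z(x)$. Then

$$U-z^3=3z^2U_1+3zU_2+U_3,\qquad EU_j(x)^2=\binom nj^{-1}\sigma^{2j}(x),$$

where $\sigma^2(x)=\operatorname{var}H_h(x-X_1)$. Using the boundedness of $f$, we have

$$\sigma^2\le Ch^{-d},\qquad\int\sigma^2\le Ch^{-d},\qquad z^2\le Ca^2h^{-d},\qquad\int z^2\le a^2 .$$

After multiplication by $h^da^{-2}$, the three terms of $U-z^3$ therefore have expected squared norms at most

$$\frac Cn,\qquad\frac C{n\cdot na^2},\qquad\frac C{nh^d(na^2)^2}.$$

Since $na^2\ge\delta$, the first two are $o(1/(nh^d))$ as $b\to0$, uniformly in $n$ and $f$. The term $P_h*U_3$ is uncorrelated with $f_h(\cdot,K_\varepsilon)$, and convolution with $P_h$ is a contraction in $L_2$. Finally, $0\le\hat K\le1$ gives

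$$\|K_\varepsilon\|^2\le\kappa_p+2\varepsilon\omega_d(\eta/2\pi)^d\le\kappa_p+\varepsilon\eta^d.$$

Combining these facts with (5),

$$nb^{1/\alpha}V(T)\le(1-\varepsilon/4)^{1/(2\alpha)}\big(\kappa_p+\varepsilon\eta^d+C\varepsilon^2\delta^{-2}\big)+o(1),$$

where $C$ does not depend on $\varepsilon$. At $\varepsilon=0$ the main term equals $\kappa_p$. Its derivative there is $\eta^d-\kappa_p/(8\alpha)$, which is negative by (16). A small fixed $\varepsilon$ proves (iii). □

**Proof of Corollary 1.** The first equivalence follows from Theorem 3 by passing to subsequences. By Theorems 2(ii) and 3(i), the ratio is of order

$$\max\{b^{1/\alpha-1/s},\ (1+nb^2)^{-\gamma/\alpha}\}.$$

The first entry tends to zero because $\alpha<s$. This gives the second equivalence. □

**Proof of Corollary 2.** The worst-case risk of the average lies between $\frac12(B(T)^2+V(T)/k)$ and $B(T)^2+V(T)/k$. So the minimax risk is of the order of $\inf_b\{b^2+nV_n(b)/N\}$. By Theorem 2(ii),

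$$nV_n(b)\asymp\max\big\{b^{-1/s},\ \min\{b^{-1/\alpha},\ b^{-1/\alpha}(nb^2)^{-\gamma/\alpha}\}\big\}.$$

Each of the three functions on the right decreases in $b$. They equal $Nb^2$ when $b^2$ is, respectively,

$$N^{-2s/(2s+1)},\qquad N^{-2\alpha/(2\alpha+1)},\qquad k^{2\gamma/(2s+1)}N^{-2s/(2s+1)}.$$

The first value is the smallest, so the infimum has the order of the minimum of the other two. That minimum is below $b_0^2$ for large $N$, so Theorem 2 applies there. □

## References

Chapman, D. G., Robbins, H., 1951. Minimum variance estimation without regularity assumptions. Ann. Math. Statist. 22, 581–586.

Dalelane, C., 2005. Exact minimax risk for density estimators in non-integer Sobolev classes. arXiv:math/0504383.

Daubechies, I., 1992. Ten Lectures on Wavelets. SIAM, Philadelphia.

Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. Ann. Statist. 51, 1510–1533.

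Devroye, L., 1987. A Course in Density Estimation. Birkhäuser, Boston.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., Picard, D., 1996. Density estimation by wavelet thresholding. Ann. Statist. 24, 508–539.

Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. Ann. Statist. 17, 440–442.

Efroimovich, S. Yu., Pinsker, M. S., 1982. Estimation of square-integrable probability density of a random variable. Problems Inform. Transmission 18, 175–189.

Gill, R. D., Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Ingster, Yu. I., Suslina, I. A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Juditsky, A., Lambert-Lacroix, S., 2004. On minimax density estimation on $\mathbb R$. Bernoulli 10, 187–220.

Low, M. G., 1995. Bias-variance tradeoffs in functional estimation problems. Ann. Statist. 23, 824–835.

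Mynbaev, K., Martins-Filho, C., 2016. Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view. arXiv:1611.10203.

Mynbaev, K. T., Nadarajah, S., Withers, C. S., Aipenova, A. S., 2014. Improving bias in kernel density estimation. Statist. Probab. Lett. 94, 106–112.

Pinsker, M. S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission 16, 120–133.

Rosenblatt, M., 1956. Remarks on some nonparametric estimates of a density function. Ann. Math. Statist. 27, 832–837.

Schipper, M., 1996. Optimal rates and constants in $L_2$-minimax estimation of probability density functions. Math. Methods Statist. 5, 253–274.

Watson, G. S., Leadbetter, M. R., 1963. On the estimation of the probability density, I. Ann. Math. Statist. 34, 480–491.

Zhang, Y., Duchi, J., Wainwright, M., 2015. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. J. Mach. Learn. Res. 16, 3299–3340.
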